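# An exponential lower bound on the excess of simple hypergraphs that support unsatisfiable $k$-CNFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CNF whose clauses each involve exactly $k$ variables is *simple* if no two clauses have the same set of variables. Karve and Hirani classified the graphs that support unsatisfiable simple 2-CNFs. The smallest have six edges, two more than the four clauses needed without simplicity. We study how this excess grows with $k$. Our main result is that, for an absolute constant $c>0$, every unsatisfiable simple $k$-CNF has more than $2^k+2^{ck}$ clauses, however many variables it uses. Since $2^k+2^{\lceil k/2\rceil}$ clauses suffice for $k\ge2$, the bound is optimal apart from the value of $c$, which we do not compute. It follows from a theorem on the top Fourier coefficients of nonnegative functions on the Boolean cube. That theorem also proves a conjecture of Bernshteyn and Kostochka on DP-colouring, with an exponential bound for large even uniformity.

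## 1. Introduction

A *$k$-CNF* is a conjunction of distinct clauses, each a disjunction of $k$ literals on $k$ distinct variables. It is *unsatisfiable* if every truth assignment falsifies some clause. The variable sets of the clauses are the *edges* of the hypergraph that *supports* the CNF, and the *multiplicity* of an edge is the number of clauses on it. The CNF is *simple* if all multiplicities equal one.

A clause is falsified by a $2^{-k}$ fraction of the assignments, so an unsatisfiable $k$-CNF has at least $2^k$ clauses. We call the number of further clauses its *excess*. For $k\ge2$, let $m(k)$ be the least number of clauses in an unsatisfiable simple $k$-CNF.

Karve and Hirani [1] proved that a simple graph supports an unsatisfiable 2-CNF exactly when it contains one of four graphs as a topological minor. The smallest of these, $K_4$ and the butterfly, show that $m(2)=6$. They proposed extending the classification to hypergraphs, and began that work in [2]. The number $m(k)$ is the size of the smallest obstruction in any such classification of simple $k$-uniform hypergraphs. We prove that, for an absolute constant $c>0$ and all $k\ge2$,

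$$2^{ck}<m(k)-2^k\le 2^{\lceil k/2\rceil}. \tag{1}$$

Our main contribution is the lower bound.

The closest earlier work is by Bernshteyn and Kostochka [3]. They studied the least number $\widetilde m_2(k)$ of edges in a $k$-uniform hypergraph that is not 2-DP-colourable. They showed that $\widetilde m_2(k)=(1+o(1))2^{k-1}$ and that $\widetilde m_2(k)\ge2^{k-1}+1$ for even $k$. They conjectured that $\widetilde m_2(k)-2^{k-1}$ is unbounded. Potapov [4] showed that this difference is zero for odd $k\ge3$. We show that it is exponential for large even $k$. To our recollection the upper bound in (1) is already contained in [3]. We include a short proof of it but claim no novelty.

For $m(k)$, the best earlier lower bound that we know for general $k$ is $2^k+1$. It comes from the parity argument recalled in Section 3. Zaleski and Zeilberger [5] and Kauers, Seidl and Zeilberger [6] studied the same formulas, under the name *distinct DNF tautologies*, and minimized the number of variables. If one requires instead that two clauses share at most one variable, the least number of clauses is $4^k$ up to polynomial factors [7].

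Section 2 states the results that we quote. In Section 3 we associate with an unsatisfiable CNF a probability measure whose top Fourier coefficients are large when the excess is small. Section 4 contains constructions. One of them shows that excess one already permits $3^{k/2}$ edges of multiplicity one when $k$ is even. Section 5 collects three elementary lemmas. Section 6 proves the Fourier-analytic statement, Theorem 18. The main result is Theorem 19 in Section 7. Section 8 discusses the limits of the method.

## 2. Preliminaries

We identify both assignments and sets of variables with vectors in $\mathbb F_2^n$. We write $|v|$ for Hamming weight, $ab$ for the coordinatewise product, and $\chi_v(x)=(-1)^{v\cdot x}$. The *support* $\operatorname{supp}V$ of a subspace $V$ is the set of coordinates on which it is not identically zero. The symbol $\mathbb E$ denotes a uniform average.

A real function on $\mathbb F_2^n$ has *degree at most $k$* if it is a linear combination of the $\chi_v$ with $|v|\le k$. For a probability measure $\nu$, put $\widehat\nu(v)=\sum_x\nu(x)\chi_v(x)$. Thus $\nu$ has degree at most $k$ exactly when $\widehat\nu(v)=0$ for all $|v|>k$. For every subspace $V$,

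$$\nu(x+V^\perp)=\mathbb E_{v\in V}\,\widehat\nu(v)\chi_v(x). \tag{2}$$

We use four known theorems, in which $C$ denotes an absolute constant. The first follows from Bonami's inequality $\mathbb Eg^4\le9^k(\mathbb Eg^2)^2$ and Hölder's inequality.

**Theorem 1** ([8, Chapter 9]). *If $g$ has degree at most $k$, then $\mathbb Eg^2\le9^k(\mathbb E|g|)^2$.*

The second combines the Balog–Szemerédi–Gowers theorem with the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao.

**Theorem 2** ([9, 10]). *Let $L\ge2$. Suppose that a nonempty set $K\subseteq\mathbb F_2^n$ has at least $|K|^3/L$ quadruples with $x_1+x_2=x_3+x_4$. Then there is a subspace $U$ with $|U|\le|K|$, one of whose cosets contains at least $L^{-C}|K|$ elements of $K$.*

The third bounds slice rank by analytic rank. Such bounds are due to Adiprasito, Kazhdan and Ziegler [11] and to Cohen and Moshkovitz [12]. We quote Lampert's version, which holds over every finite field.

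**Theorem 3** ([13, Theorem 1.2]). *Let $T:V^3\to\mathbb F_2$ be trilinear, with $\mathbb E(-1)^T\ge2^{-r}$. Then $T$ is a sum of at most $C(r+1)$ terms, each a linear form in one argument times a bilinear form in the other two.*

In particular, $T$ vanishes on $V_1^3$, where $V_1$ is the common kernel of these linear forms. This subspace has codimension at most $C(r+1)$.

The fourth is Mirandola and Zémor's version of Kneser's theorem.

**Theorem 4** ([14, Lemma 2.7 and Theorem 3.3]). *Let $V\subseteq\mathbb F_2^N$ be a nonzero subspace and let $W=\operatorname{span}\{ab:a,b\in V\}$. The algebra $\{y:yW\subseteq W\}$ is spanned by the indicator vectors of the blocks of a partition of the coordinates. The number of blocks is at least $2\dim V-\dim W$.*

## 3. Measure associated with a CNF

A CNF is *hitting* if no assignment falsifies two of its clauses. The *sign* of a clause is $-1$ raised to its number of negated literals. For an edge $v$, let $\sigma(v)$ be the sum of the signs of the clauses on $v$.

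**Lemma 5.** *Let a $k$-CNF with $M$ clauses be unsatisfiable or hitting, and put $t=|M-2^k|$. Suppose that $\sigma$ is not identically zero. Then $t>0$, and there is a probability measure $\nu$ of degree at most $k$ with $|\widehat\nu(v)|=|\sigma(v)|/t$ for every edge $v$.*

*Proof.* The assignments that falsify a clause on $v$ have indicator function

$$2^{-k}\prod_{j\in v}\bigl(1+\varepsilon_j(-1)^{x_j}\bigr),$$

where $\varepsilon_j=-1$ for negated literals and $\varepsilon_j=1$ otherwise. Let $g$ be the sum of these indicators. Put $f=g-1$ in the unsatisfiable case and $f=1-g$ in the hitting case.

Then $f\ge0$, its degree is at most $k$, and $\mathbb Ef=t2^{-k}$. For an edge $v$, only the clauses on $v$ contribute to the coefficient of $\chi_v$. Hence $|\mathbb Ef\chi_v|=|\sigma(v)|2^{-k}$. In particular $f\ne0$, so $t>0$. Take $\nu=f/\sum_xf(x)$. ∎

An edge of odd multiplicity has $\sigma(v)\ne0$, so $m(k)\ge2^k+1$. This is the Boolean analogue of the Davenport–Mirsky–Newman–Rado theorem on exact covering systems.

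If multiplicity two is allowed, no excess is needed. Take a complete decision tree of depth $k$ with a different variable at every internal node, and let one clause forbid each leaf.

## 4. Small CNFs built from cycles

We identify a clause with the subcube of assignments that falsify it. A CNF is then unsatisfiable when its subcubes cover the cube, and hitting when they are disjoint.

Take disjoint blocks of variables indexed by $j\in\mathbb Z_r$. For each $j$ and each *state* $s\in\{0,1\}$, choose a partition $\mathcal P_{j,s}$ of the assignments to block $j$ into subcubes. Label each of these subcubes $0$ or $1$. A *closed product* is a subcube $Q_0\times\dots\times Q_{r-1}$ such that, for some states $(s_j)_{j\in\mathbb Z_r}$, each $Q_j$ belongs to $\mathcal P_{j,s_j}$ and has label $s_{j+1}$.

An assignment $x$ defines maps $\varphi_j:\{0,1\}\to\{0,1\}$. The value $\varphi_j(s)$ is the label of the member of $\mathcal P_{j,s}$ that contains the $j$th block of $x$.

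**Lemma 6.** *An assignment lies in no closed product exactly when $\varphi_{r-1}\circ\dots\circ\varphi_0$ is the transposition.*

*Proof.* It lies in a closed product exactly when this composition has a fixed point $s_0$. The transposition is the only self-map of $\{0,1\}$ without one. ∎

**Lemma 7.** *For $k\ge2$ we have $m(k)\le2^k+2^{\lceil k/2\rceil}$.*

*Proof.* Give block $j$ two variables, $x_{j,0}$ and $x_{j,1}$. Let $\mathcal P_{j,s}$ split on $x_{j,s}$, with its value as the label. (The same pattern occurs in the "guess your neighbour's input" game [15].) The closed products form a family $\mathcal Q_r$ of $2^r$ subcubes. Their edges are the distinct transversals of the $r$ pairs. By Lemma 6, an assignment is uncovered exactly when $x_{j,0}\ne x_{j,1}$ for all $j$ and $\sum_jx_{j,0}$ is odd.

Let $k$ be even. Place a copy of $\mathcal Q_{k/2}$ on $k$ variables $y_j$. Every point that it misses has weight $k/2$. After negating one variable if necessary, it therefore covers all points of odd weight. In this copy, replace each condition $y_j=b$ by $(x_{j,0},x_{j,1})=(b,1-b)$.

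We obtain $2^{k/2}$ subcubes of codimension $k$ that cover everything missed by $\mathcal Q_k$. Their edges are distinct unions of pairs, so none is a transversal. Together with $\mathcal Q_k$ they give the required CNF.

For odd $k$, take two copies of the CNF for $k-1$ on disjoint variables. Add a new literal $z$ to each clause of one copy, and $\neg z$ to each clause of the other. ∎

For $k=2$ the construction gives a 4-cycle and its two diagonals, which is the obstruction $K_4$ of [1]. The next example shows that the parity defects of many different edges can be absorbed by a single extra clause.

**Lemma 8.** *For even $k$ there is an unsatisfiable $k$-CNF with $2^k+1$ clauses and at least $3^{k/2}$ edges of multiplicity one.*

*Proof.* Use $r=k/2$ blocks, each with its own variables $x,y,z,w$, and the following partitions.

| State | Subcubes labelled $1$ | Subcubes labelled $0$ |
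|---|---|---|
| $0$ | $(y,z)=(1,0)$ | $(y,z)=(1,1)$; $(y,w)=(0,0)$; $(y,w)=(0,1)$ |
| $1$ | $(x,y)=(1,1)$; $(x,z)=(0,0)$ | $(x,y)=(1,0)$; $(x,z)=(0,1)$ |

If $\varphi_j(0)=1$, then $y=1$ and $z=0$, so $\varphi_j(1)=1$. All the maps are therefore monotone, and the closed products cover the cube by Lemma 6. Their number is

$$\operatorname{tr}\begin{pmatrix}3&1\\2&2\end{pmatrix}^{r}=4^r+1.$$

Choose one of the pairs $\{x,y\}$, $\{x,z\}$, $\{y,z\}$ in each block. This determines all the states, and each chosen pair carries exactly one subcube with each label. Hence each of these $3^r$ edges has multiplicity one. ∎

**Lemma 9.** *For $k\ge1$ there is a simple hitting $k$-CNF with at least $2^k-3^{k/2}$ clauses.*

*Proof.* We construct one recursively and let $p(k)$ be its size. Use the $k$ blocks of $\mathcal Q_k$, now as a path starting in state $0$. Take the $2^{k-1}$ subcubes given by the state sequences that end in state $1$. They are disjoint, and their edges are distinct transversals.

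Next read the maps backwards, as in coupling from the past [16]. For $1\le j<k/2$, there are $2^{j-1}$ assignments to the last $j$ blocks for which the first of these $j$ maps is constant, the others are bijections, and the final state is $0$. The resulting subcubes, over all $j$, are disjoint from one another and from those already taken. Inside each, place the construction for $k-2j$ on its own fresh variables. The family remains disjoint and simple, and

$$p(k)=2^{k-1}+\sum_{1\le j<k/2}2^{j-1}p(k-2j).$$

For $k\ge3$ this gives $p(k)=3p(k-2)+2^{k-2}$. Thus $2^k-p(k)$ triples when $k$ increases by two. Its values at $k=1,2$ are $1,2$. ∎

## 5. Three lemmas on polynomials and subspaces

The first lemma is a standard estimate. Our use of it follows work of Borwein, Erdélyi and Kós [17] on multiple zeros of polynomials with bounded coefficients.

**Lemma 10.** *Let $P$ be a polynomial with $|P|\le1$ on the unit circle. Suppose that $|P|\le e^{-L}$ on an arc of length $2s$, where $L\ge0$ and $0\le s\le\pi$. Then $|P(r)|\le e^{-sL/10}$ for $0\le r\le1/2$.*

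*Proof.* The function $\ln|P|$ is subharmonic, and it is nonpositive on the circle. The Poisson kernel at $r$ is at least $(1-r)/(1+r)\ge1/3$. Hence $\ln|P(r)|\le-\frac13\cdot\frac{2s}{2\pi}L\le-sL/10$. ∎

For a coset $A$ of a subspace and a complex number $z$ of modulus one, define

$$\beta_A(z)=\max_x\bigl|\mathbb E_{v\in A}\,z^{|v|}\chi_v(x)\bigr|.$$

Note that $\beta_A(\bar z)=\beta_A(z)\le1$. Throughout, $i$ denotes $\sqrt{-1}$.

**Lemma 11.** *If $A$ is a coset of $V$ and $N=|\operatorname{supp}V|$, then $\beta_A(i)\le2^{N/2-\dim V}$.*

*Proof.* Coordinates outside the support are constant on $A$, so we may delete them. For every $y\in\mathbb F_2^N$,

$$\Bigl|\sum_{v\in\mathbb F_2^N}i^{|v|}\chi_v(y)\Bigr|=\prod_{j=1}^N|1\pm i|=2^{N/2}.$$

The indicator of $A$ is an average of functions $v\mapsto\pm\chi_v(y)$. So the same upper bound holds for the sum over $A$. Divide by $|A|$. ∎

The last lemma is a form of Chang's inequality, with the entropy proof of Impagliazzo, Moore and Russell [18].

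**Lemma 12.** *Let $X$ have density $2^{-\Delta}$ in a coset of $V$, and let $0<\gamma<1/2$. Then $V$ has a subspace $V'$ of codimension at most $\Delta/(2\gamma^2)$ with*

$$(1/2-\gamma)\,|\operatorname{supp}V'|\le\mathbb E_{v\in X}|v|.$$

*Proof.* Let $Z$ be the set of coordinates that equal $1$ on less than a $1/2-\gamma$ fraction of $X$. Let $V'$ consist of the vectors of $V$ that vanish on $Z$. Its support avoids $Z$, which gives the displayed inequality.

Let $\rho$ be the codimension of $V'$. Choose $\rho$ coordinates in $Z$ that are linearly independent on $V$, and extend them to $\dim V$ independent coordinates. These determine a point of the coset. For a uniform point of $X$, each of the first $\rho$ has entropy at most $1-2\gamma^2$ bits. Subadditivity of entropy gives $\dim V-\Delta\le\dim V-2\gamma^2\rho$. ∎

## 6. Structure of measures with many large top coefficients

We work along a sequence of values of $k$ tending to infinity. All objects, including $n$, may depend on $k$. We write $a\gtrsim b$ if $a\ge2^{-o(k)}b$, and call a subset *dense* if its relative size is $\gtrsim1$. Lemmas 13–17 derive a contradiction from the following assumption.

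> $(*)$ The probability measure $\nu$ has degree at most $k$, and $\widehat\nu\ge0$ everywhere. There are a set $H$ of vectors of weight $k$ and a number $\tau\gtrsim1$ such that $|H|\gtrsim2^k$ and $\widehat\nu\ge\tau$ on $H$.

We first find a subspace $V$ of dimension about $k$ such that $\widehat\nu$ is large on a dense part of $V$. The coefficients vanish abruptly above weight $k$. This forces $z^{|v|}$ to correlate with a character on $V$, and on every subspace of small codimension. We then show that these correlations are impossible for $z=e^{i\pi/4}$.

**Lemma 13.** *Assume $(*)$. Along a subsequence, there is a subspace $V$ with $\nu(V^\perp)\gtrsim1$, one of whose cosets contains a dense subset of $H$.*

*Proof.* Put

$$q(x)=\mathbb E_{v\in H}\chi_v(x),\qquad K(\theta)=\{x:|q(x)|\ge\theta\}.$$

We have $\sum_x\nu(x)q(x)\ge\tau$ and $|q|\le1$, so $\nu(K(\tau/2))\ge\tau/2$. Theorem 1 for $g=2^n\nu$, with the Cauchy–Schwarz inequality, now gives $|K(\tau/2)|/2^n\ge\tau^29^{-k}/4$.

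*Choosing a threshold.* For each fixed positive integer $r$, the number

$$\alpha_k(r)=k^{-1}\log_2\bigl(|K(2^{-k/r})|/2^n\bigr)$$

therefore lies in $[-4,0]$ for large $k$. Pass to a subsequence along which $\alpha_k(r)$ has a limit $\alpha(r)$ for every $r$. The sequence $\alpha(r)$ is nonincreasing, and so has a limit $\alpha$. Choose $r_k\to\infty$ slowly enough that $\alpha_k(r_k)\to\alpha$. Put $\theta=2^{-k/r_k}\gtrsim1$ and $K=K(\theta)$.

Any sequence $\theta'\gtrsim1$ eventually exceeds $2^{-k/r}$, for each fixed $r$. Consequently

$$|K|\gtrsim|K(\theta')|\qquad\text{whenever }\theta'\gtrsim1. \tag{3}$$

*Finding the subspace.* We use the standard fact that a large spectrum is partly closed under addition [9, Chapter 4]. Let $\varepsilon_x$ be the sign of $q(x)$. Then

$$\theta^2\le\bigl(\mathbb E_{v\in H}\mathbb E_{x\in K}\,\varepsilon_x\chi_v(x)\bigr)^2\le\mathbb E_{x,y\in K}\,\varepsilon_x\varepsilon_y\,q(x+y).$$

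So at least $\theta^2|K|^2/2$ pairs in $K^2$ have their sum in $K(\theta^2/2)$. By Cauchy–Schwarz and (3), the number of additive quadruples in $K$ is at least

$$\frac{(\theta^2|K|^2/2)^2}{|K(\theta^2/2)|}\gtrsim|K|^3.$$

Theorem 2 gives a subspace $U$ with $|U|\gtrsim|K|$ and a coset $x_0+U$ in which $K$ is dense. Put $V=U^\perp$. Then

$$\Pr_{v,v'\in H}[v+v'\in V]\ge\mathbb E_{y\in U}\,q(x_0+y)^2\gtrsim1.$$

Hence some set $H'=H\cap(a+V)$ has $\phi:=|H'|/|H|\gtrsim1$.

*Locating the mass of $\nu$.* Put $q'(x)=\mathbb E_{v\in H'}\chi_v(x)$. The function $|q'|$ is constant on cosets of $U$, and

$$\phi\,q'(x)=\mathbb E_{y\in U}\,\chi_a(y)q(x+y).$$

Consider the cosets of $U$ on which $|q'|\ge\tau/2$. Since $\widehat\nu\ge\tau$ on $H'$, their total $\nu$-mass is at least $\tau/2$. By the last identity, each of them has at least a $\phi\tau/4$ fraction of its points in $K(\phi\tau/4)$. By (3) and $|U|\gtrsim|K|$, there are only $2^{o(k)}$ such cosets. One of them therefore has mass $\gtrsim1$. Finally, (2) and $\widehat\nu\ge0$ show that $U=V^\perp$ has at least as much mass as any of its cosets. ∎

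We stay on this subsequence. Call a subspace $V$ *admissible* if

- (a) $\nu(V^\perp)\gtrsim1$;
- (b) $H\cap A$ is dense in $A$ for some coset $A$ of $V$;
- (c) $\dim V\ge k-o(k)$;
- (d) $|\operatorname{supp}V|\le2k+o(k)$.

A subspace of codimension $o(k)$ in an admissible subspace is again admissible. For (a), its orthogonal complement is larger. For (b), average over its cosets inside $A$.

We will apply Lemma 12 with $\Delta=o(k)$ and $\gamma=((\Delta+1)/k)^{1/4}$. For a dense subset $X$ of a coset of $V$, it gives a subspace $V'\subseteq V$ of codimension $o(k)$ with

$$|\operatorname{supp}V'|\le(2+o(1))\,\mathbb E_{v\in X}|v|. \tag{4}$$

**Lemma 14.** *Assume $(*)$. Then an admissible subspace exists.*

*Proof.* Take $V$ from Lemma 13, and put $D=\dim V$. Some coset $A$ satisfies $|H\cap A|\gtrsim2^k$, so (a) and (c) hold. To obtain (b), we show that $D\le k+o(k)$.

Choose a basis $v_1,\dots,v_D$ in reduced echelon form. Then $v_J=\sum_{j\in J}v_j$ has weight at least $|J|$. Let $d(x)$ count the indices $j$ with $v_j\cdot x=1$, and put

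$$P(u)=\sum_x\nu(x)u^{d(x)}=2^{-D}\sum_J\widehat\nu(v_J)(1+u)^{D-|J|}(1-u)^{|J|}.$$

Only sets with $|J|\le k$ contribute. So if $L=D-k>0$, then $P$ has a zero of order at least $L$ at $-1$.

The coefficients of $P$ are nonnegative and sum to one. Hence $|P|\le1$ and $|P^{(L)}|\le D^L$ on the closed unit disc. Taylor's formula gives $|P(u)|\le(eD|u+1|/L)^L$ there. Thus $|P|\le e^{-L}$ on the arc centred at $-1$ of half-length $L/(e^2D)$. By Lemma 10,

$$\nu(V^\perp)=P(0)\le\exp\Bigl(-\frac{L^2}{10e^2(k+L)}\Bigr).$$

Condition (a) forces $L=o(k)$, and (b) follows.

Now apply (4) to $X=H\cap A$, whose members have weight $k$. The resulting subspace satisfies all four conditions. ∎

**Lemma 15.** *Assume $(*)$. Let $A$ be a coset of a subspace whose support has size at most $3k$, and suppose that*

$$\mathbb E_{v\in A}\,\widehat\nu(v)\,2^{|v|-k}\gtrsim1. \tag{5}$$

*Then $\beta_A(z)\gtrsim1$ for each fixed $z$ of modulus one.*

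*Proof.* Since $\nu$ has degree at most $k$, the expression

$$G(u)=\mathbb E_{v\in A}\,\widehat\nu(v)\,u^{k-|v|}$$

is a polynomial in $u$. Expanding $\widehat\nu$ shows that $|G(u)|\le\beta_A(u)\le1$ for $|u|=1$.

For real $s$ and $b\in\{0,1\}$,

$$e^{isb}=e^{is/2}\bigl(\cos(s/2)-i(-1)^b\sin(s/2)\bigr).$$

At most $3k$ coordinates vary on $A$. So on $A$ the function $e^{is|v|}$ is a linear combination of characters whose coefficients have total modulus at most $(1+|s|/2)^{3k}\le e^{2k|s|}$. Therefore

$$\beta_A(ze^{is})\le e^{2k|s|}\beta_A(z).$$

Suppose that $\beta_A(z)\le e^{-\delta k}$ for a fixed $\delta\in(0,1)$ and infinitely many $k$. For those $k$ we have $|G(ze^{is})|\le e^{-\delta k/2}$ whenever $|s|\le\delta/4$. Lemma 10 gives $G(1/2)\le e^{-\delta^2k/80}$, contradicting (5). ∎

The next lemma transfers this conclusion from a coset to the subspace itself.

**Lemma 16.** *Assume $(*)$. Every admissible $V$ satisfies $|\operatorname{supp}V|\ge2k-o(k)$, and $\beta_V(z)\gtrsim1$ for each fixed $z$ of modulus one.*

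*Proof.* The coset $A$ in (b) satisfies (5), because $\widehat\nu\ge0$ everywhere and $\widehat\nu\ge\tau$ on $H$. So $\beta_A(i)\gtrsim1$ by Lemma 15. Lemma 11 and (c) now give

$$|\operatorname{supp}V|\ge2\dim V-o(k)\ge2k-o(k).$$

This proves the first assertion for every admissible subspace.

For the second, put $\eta=\nu(V^\perp)\gtrsim1$. By (2), the average of $\widehat\nu$ on $V$ is $\eta$. Hence

$$X=\{v\in V:\widehat\nu(v)\ge\eta/2\}$$

has density at least $\eta/2$ in $V$. The subspace $V'$ that (4) provides for $X$ is admissible, so its support has size at least $2k-o(k)$. Thus (4) gives $\mathbb E_{v\in X}|v|\ge k-o(k)$. By convexity,

$$\mathbb E_{v\in V}\,\widehat\nu(v)\,2^{|v|-k}\ge\frac{\eta^2}{4}\,2^{\mathbb E_{v\in X}|v|-k}\gtrsim1.$$

Apply Lemma 15 with $A=V$. ∎

**Lemma 17.** *Assumption $(*)$ cannot hold.*

*Proof.* Let $V$ be admissible, and put $\zeta=e^{i\pi/4}$. By Lemma 16, $\beta_V(\zeta)\gtrsim1$.

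Every Fourier coefficient of a function is bounded in modulus by its Gowers $U^3$ norm [9, Section 11.1]. For the function $\zeta^{|v|}$ on $V$, this says

$$\beta_V(\zeta)^8\le\mathbb E_{v,a,b,d\in V}\,\zeta^{S},\qquad S=\sum_{\omega\in\{0,1\}^3}(-1)^{|\omega|}\,|v+\omega_1a+\omega_2b+\omega_3d|.$$

Coordinate $j$ contributes $\pm4$ to $S$ if $a_j=b_j=d_j=1$, and contributes zero otherwise. So $\zeta^S=(-1)^{T(a,b,d)}$ for the trilinear form $T(a,b,d)=\sum_ja_jb_jd_j$ over $\mathbb F_2$. By Theorem 3, $T$ vanishes on $V_1^3$ for a subspace $V_1\subseteq V$ of codimension $o(k)$.

Put $D=\dim V_1$ and $N=|\operatorname{supp}V_1|$, and regard $V_1$ as a subspace of $\mathbb F_2^N$. Let $W=\operatorname{span}\{ab:a,b\in V_1\}$. Since $aa=a$ and $T$ vanishes,

$$V_1\subseteq W\subseteq V_1^\perp.$$

The partition in Theorem 4 therefore has $h$ blocks, where

$$h\ge2D-(N-D)\ge k-o(k).$$

For a block $B$ and $v\in V_1$, the vector $v\mathbf 1_B$ lies in $W$, and so is orthogonal to $v$. Thus every $v\in V_1$ has even weight on every block. Each coordinate lies in the support of $V_1$, so no block is a singleton. Moreover,

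$$\sum_B(|B|-2)=N-2h\le o(k).$$

Since $|B|\le3(|B|-2)$ when $|B|\ge3$, only $o(k)$ coordinates lie in blocks of size three or more.

Let $V_2$ consist of the vectors of $V_1$ that vanish on those coordinates. It has codimension $o(k)$, so it is admissible. Each of its vectors has equal entries on each block of size two. Keeping one coordinate from each such block maps $V_2$ isomorphically onto a subspace $V_3$ and halves all weights. The support of $V_3$ has size at most $N/2\le k+o(k)$. By Lemma 11,

$$\beta_{V_2}(\zeta)=\beta_{V_3}(i)\le2^{N/4-\dim V_2}\le2^{-k/2+o(k)}.$$

This contradicts Lemma 16 for $V_2$. ∎

**Theorem 18.** *There is an absolute constant $c\in(0,1)$ with the following property. For all $k,n\ge1$ and every probability measure $\nu$ of degree at most $k$ on $\mathbb F_2^n$,*

$$\#\{v:|v|=k,\ |\widehat\nu(v)|\ge2^{-ck}\}<2^{(1-c)k}.$$

*Proof.* Otherwise there is a counterexample with $c=1/j$ for every $j\ge2$. The product of $r$ copies of a counterexample is a counterexample with the same $c$ and with $rk$ in place of $k$. So we may assume that $k$ increases to infinity with $j$.

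Replace each $\nu$ by the convolution $\nu*\nu$. This is a probability measure with Fourier coefficients $\widehat\nu(v)^2$. The resulting sequence satisfies $(*)$ with $\tau=2^{-2k/j}$, contradicting Lemma 17. ∎

## 7. The excess of unsatisfiable simple CNFs

In this section $c$ is the constant of Theorem 18.

**Theorem 19.** *An unsatisfiable $k$-CNF with at most $2^k+2^{ck}$ clauses has fewer than $2^{(1-c)k}$ edges of odd multiplicity. In particular, for all $k\ge2$,*

$$2^k+2^{ck}<m(k)\le2^k+2^{\lceil k/2\rceil}.$$

*Proof.* We may assume that some edge has odd multiplicity. Every such edge has $|\sigma(v)|\ge1$. So the measure of Lemma 5 satisfies $|\widehat\nu(v)|\ge1/t\ge2^{-ck}$ on all these edges, and Theorem 18 bounds their number.

An unsatisfiable simple $k$-CNF has at least $2^k$ edges of multiplicity one. It must therefore have more than $2^k+2^{ck}$ clauses. The upper bound is Lemma 7. ∎

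**Corollary 20.** *For all sufficiently large $k$, the greatest number of clauses in a simple hitting $k$-CNF is at least $2^k-3^{k/2}$ and less than $2^k-2^{ck}$.*

*Proof.* The first bound is Lemma 9. Suppose that a simple hitting $k$-CNF has $M\ge2^k-2^{ck}$ clauses. Its subcubes are disjoint, so $M\le2^k$. Lemma 5 and Theorem 18 then give $M<2^{(1-c)k}$, which is impossible for large $k$. ∎

A hypergraph, without repeated edges, is *not 2-DP-colourable* if one can forbid two complementary $0/1$ patterns on each edge so that every $0/1$ colouring of the vertices contains a forbidden pattern. The next corollary proves the conjecture from [3].

**Corollary 21.** *For every even $k\ge1/c$ we have $\widetilde m_2(k)>2^{k-1}+2^{ck}$.*

*Proof.* Let a $k$-uniform hypergraph with $M$ edges fail to be 2-DP-colourable. The forbidden patterns form an unsatisfiable $k$-CNF with $2M$ clauses, so $M\ge2^{k-1}\ge2^{(1-c)k}$.

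Since $k$ is even, complementary clauses have the same sign. Thus $|\sigma(v)|=2$ on every edge. Lemma 5 gives $M>2^{k-1}$ and a measure with $|\widehat\nu(v)|=1/(M-2^{k-1})$ on all $M$ edges. By Theorem 18, this value is less than $2^{-ck}$. ∎

## 8. Conclusion – how far the bounds can be improved

### 8.1. Limits of the Fourier method

The proof of Theorem 18 is by contradiction and gives no numerical value of $c$. The theorem is false for $c\ge1/8$, as the following example shows.

Let $s$ denote a sum of Boolean variables. On five variables, $(s-2)(s-3)/2$ has mean $1/2$ and ten quadratic Fourier coefficients equal to $1/4$. On three variables, $(s-1)(s-2)/2$ has mean $1/4$ and three such coefficients. Both functions are nonnegative and integer-valued.

Multiply one copy of the first by three copies of the second, on disjoint variables. The product has degree $8$, mean $2\cdot2^{-8}$, and $270>2^8$ top coefficients equal to $2^{-8}$. Its tensor powers have degree $k$, mean $2^{k/8}2^{-k}$, and more than $2^k$ top coefficients equal to $2^{-k}$. So degree, nonnegativity, integrality and the presence of at least $2^k$ top coefficients cannot by themselves force an excess larger than $2^{k/8}$.

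### 8.2. Remaining questions

We do not know whether the true exponent of $m(k)-2^k$ is $1/2$. Lemma 7 is sharp for $k=2$, by [1] or by Theorem 19.

We also do not know how many edges of multiplicity one are possible when the excess is $2^{o(k)}$. For even $k$, Lemma 8 and Theorem 19 place the maximum between $3^{k/2}$ and $2^{(1-c)k}$.
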